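# Undirected Edge-Coverings of Pairs of Sets and Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Jordán determined the minimum number of directed edges covering a crossing bi-supermodular function. We study the same problem for symmetric functions and undirected edges. We prove that it contains the parity problem of every matroid. It is therefore NP-hard, it has no good characterization unless NP = co-NP, and certifying its optimum may require exponentially many oracle calls. For a subclass, the *split* functions, we prove the converse: the undirected optimum equals a directed optimum minus the matching number of a matroid. This gives an approximation scheme for split functions, given by suitable oracles, whose running time is polynomial in the number of nodes and the largest demand. Finally, undirected node-connectivity augmentation itself contains graphic matroid parity, as well as the parity problem of certain non-linear matroids. The complexity of node-connectivity augmentation in general graphs is not settled here.

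## 1. Introduction

How many edges must be added to a graph to make it $k$-node-connected? For digraphs, Frank and Jordán [5] answered this question by a min–max theorem on covering pairs of sets with directed edges. Their proof uses nothing about connectivity beyond one supermodular inequality. They singled out the undirected case as a major open problem, asking whether it is in co-NP or is NP-complete.

The undirected problem satisfies the same inequality, so one may hope for an undirected version of their theorem. Several results point that way.

- Benczúr and Frank [1] found such a theorem when every pair is a bipartition of the ground set.
- Fleiner [4] proved a symmetric version of Dilworth's theorem by matching theory.
- Végh [13] used Fleiner's theorem to solve the problem of increasing node-connectivity by one.
- Jackson and Jordán [6] gave a polynomial algorithm for each fixed $k$.

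More recently, Korhonen and Thorup [8] proved fixed-parameter tractability in $k$ and the number of new edges. Hardness is known for covering skew-supermodular set functions [3], but these need not satisfy the inequality of [5].

We show that the hoped-for theorem does not exist, unless NP = co-NP, and that the obstacle is matroid parity. Theorem 3.1 embeds the parity problem of an arbitrary matroid in the undirected covering problem. Together with the hard matroids of Lovász [10] and Jensen and Korte [7], this answers the question of [5] at the level of generality of their main theorem: the problem is NP-complete already on a class of polynomial-time computable functions.

The functions in this embedding are *split*, in a sense defined in Section 2. Theorem 2.3 shows that the covering problem of every split function is in turn a matroid parity problem. Its proof is modelled on the reductions of chain covering to matching due to Fulkerson and to Fleiner [4]. Here crossing pairs are allowed, and the contra-polymatroid of [5] takes the place of the degree bounds.

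We do not prove NP-hardness for graphs, and deficiency functions of graphs need not be split. We do show that matroid parity is present in the graph problem. In particular, a min–max theorem for undirected node-connectivity augmentation would have to yield one for graphic matroid parity.

Section 2 contains the formula for split functions and Section 3 the hardness theorem. Section 4 treats graphs. Section 5 gives the approximation scheme and the oracle lower bound.

We now fix notation. A *pair* $(X,Y)$ consists of two disjoint non-empty subsets of a finite set $V$, its *tail* $X$ and its *head* $Y$. Functions on pairs are non-negative and integer-valued. A pair is *$q$-positive* if $q(X,Y)>0$. The function $q$ is *crossing bi-supermodular* if
$$q(X,Y)+q(X',Y')\le q(X\cap X',Y\cup Y')+q(X\cup X',Y\cap Y') \tag{1.1}$$
for any two $q$-positive pairs with $X\cap X'\ne\emptyset$ and $Y\cap Y'\ne\emptyset$.

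A *directed covering* of $q$ is a multiset of arcs containing at least $q(X,Y)$ arcs from $X$ to $Y$, for every pair. Its minimum size is denoted by $\vec\tau(q)$. A function $p$ is *symmetric* if $p(X,Y)=p(Y,X)$. An *undirected covering* of $p$ is a multigraph with at least $p(X,Y)$ edges between $X$ and $Y$, for every pair. Its minimum number of edges is denoted by $\tau(p)$.

We use the following result, which is Theorems 3.2 and 3.3(A) of [5], stated for in-degrees. A family of pairs is *independent* if any two members have disjoint tails or disjoint heads.

**Theorem 1.1** (Frank and Jordán). *Let $q$ be crossing bi-supermodular, with all positive pairs having tail in $S$ and head in $T$. For $Z\subseteq T$, let $g(Z)$ be the largest total $q$-value of an independent family with heads in $Z$. Then $g$ is monotone and supermodular. The in-degree vectors of the directed coverings by arcs from $S$ to $T$ are exactly the integer points of the contra-polymatroid*
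$$C=\{x\in\mathbf R_+^T:\ x(Z)\ge g(Z)\text{ for all }Z\subseteq T\}.$$

A *paired matroid* is a matroid $M$ whose ground set is partitioned into two-element sets, called *lines*. The other element of the line containing $s$ is denoted by $\bar s$. The *matching number* $\nu(M)$ is the largest number of lines contained in a base. Computing it is the *parity problem*. Standard facts on matroids and polymatroids can be found in [12].

## 2. Split Functions

We call $p$ *split* if $p(X,Y)=\max(q(X,Y),q(Y,X))$ for a crossing bi-supermodular function $q$ such that any two $q$-positive pairs satisfy
$$X\cap Y'\neq\emptyset\ \text{ and }\ X'\cap Y\ne\emptyset\quad\Longrightarrow\quad X\subseteq Y'\ \text{ and }\ X'\subseteq Y. \tag{2.1}$$
We call $q$ a *half* of $p$. Positive pairs of $q$ may cross each other freely; (2.1) only restricts how one of them meets the reverse of another. Note that a multigraph covers $p$ if and only if the arcs obtained by taking each edge in both directions cover $q$.

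**Claim 2.1.** *Every split function is symmetric and crossing bi-supermodular.*

*Proof.* Symmetry is clear. Take two $p$-positive pairs with intersecting tails and intersecting heads. If both values are attained by $q$, or both by its reverse, then (1.1) for $p$ follows from (1.1) for $q$. Otherwise we may assume that $(X,Y)$ and $(Y',X')$ are $q$-positive. Then (2.1) gives $X\subseteq X'$ and $Y'\subseteq Y$, so the two sides of (1.1) coincide. ∎

Fix a split function $p\neq 0$ with half $q$. Until the end of this section, "positive" means $q$-positive.

Let $T$ be a set of new elements, called *tokens*, one for each ordered pair $(u,v)$ of distinct nodes. For a node $v$, consider the hypergraph on $V$ formed by the tails of those positive pairs whose head contains $v$. Let $K(u,v)$ be the component of this hypergraph containing $u$.

The next lemma is the key step. It allows both ends of an edge $uv$ to be moved at once.

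**Lemma 2.2.** *Let $u'\in K(u,v)$ and $v'\in K(v,u)$. Then $u'\ne v'$. Every positive pair covered by the arc $u'v$ is covered by $u'v'$, and every positive pair covered by $v'u$ is covered by $v'u'$.*

*Proof.* List the positive pairs with $v$ in the head and with tail in $K(u,v)$ as $(X_1,Y_1),(X_2,Y_2),\dots$. Choose the order so that each $X_i$ contains $u$ or meets an earlier tail. In the same way, list the positive pairs with $u$ in the head and with tail in $K(v,u)$ as $(X'_1,Y'_1),(X'_2,Y'_2),\dots$, so that each $X'_j$ contains $v$ or meets an earlier tail.

We prove by induction on $i+j$ that
$$X_i\subseteq Y'_j\quad\text{and}\quad X'_j\subseteq Y_i. \tag{2.2}$$
Either $X_i$ contains $u$, which is in $Y'_j$, or it meets an earlier tail, which lies in $Y'_j$ by induction. Hence $X_i\cap Y'_j\ne\emptyset$. Likewise $X'_j\cap Y_i\ne\emptyset$, and (2.1) gives (2.2).

Now $K(v,u)=\{v\}\cup\bigcup_j X'_j$, so $v'$ lies in every $Y_i$. Similarly $u'$ lies in every $Y'_j$. A positive pair covered by $u'v$ belongs to the first list, and one covered by $v'u$ belongs to the second. This proves both covering statements.

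If $u'\neq u$, then $u'\in X_i$ and $v'\in Y_i$ for some $i$, so $u'\ne v'$. The case $v'\ne v$ is symmetric, and otherwise $u'=u\ne v=v'$. ∎

**Theorem 2.3.** *Let $p$ be split with half $q$, and let $r=\vec\tau(q)$. The paired matroid $M_q$ constructed below has rank $r$ and $r\binom{|V|}{2}$ lines, and*
$$\tau(p)=\vec\tau(q)-\nu(M_q).$$

*Proof.* We first lift $q$ to pairs with tail in $V$ and head in $T$. For a positive pair $(X,Y)$, put
$$L(X,Y)=\{(u,v)\in T:\ v\in Y,\ X\subseteq K(u,v)\}.$$
This set determines $Y$, as the set of second coordinates of its members. Define $\hat q(X,L(X,Y))=q(X,Y)$, and let $\hat q$ be zero elsewhere. For a positive pair $(X,Y)$ and a node $x$,
$$x\in X \text{ and } (u,v)\in L(X,Y)\iff x\in X,\ v\in Y \text{ and } x\in K(u,v). \tag{2.3}$$

*The function $\hat q$ is crossing bi-supermodular.* Suppose the lifts of two positive pairs have intersecting tails and intersecting heads. Then so do the pairs $(X,Y)$ and $(X',Y')$ themselves, and (1.1) holds for them. It suffices to check that
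$$L(X\cup X',Y\cap Y')=L(X,Y)\cap L(X',Y'),$$
$$L(X\cap X',Y\cup Y')=L(X,Y)\cup L(X',Y'),$$
whenever the pair on the left is positive. The first identity is immediate. For the second, let $v\in Y$. Then $X$ lies in a single component of the hypergraph of $v$, so $X\cap X'\subseteq K(u,v)$ if and only if $X\subseteq K(u,v)$. The same argument applies to $v\in Y'$ and $X'$.

*We have $\vec\tau(\hat q)=r$.* Given a covering of $q$, replace each arc $uv$ by the arc from $u$ to the token $(u,v)$. By (2.3) the result covers $\hat q$. Conversely, given a covering of $\hat q$, replace each arc from $x$ to $(u,v)$ by $xv$ and discard loops. The result covers $q$.

Let $C$ be the contra-polymatroid given by Theorem 1.1 for $\hat q$. For a multigraph $F$ on $V$, let $x_F\in\mathbf Z_+^T$ assign the multiplicity of the edge $uv$ to both $(u,v)$ and $(v,u)$. We claim that
$$\tau(p)=\min\{|F|:\ x_F\in C\}. \tag{2.4}$$

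If $F$ covers $p$, take each of its edges in both directions and apply the first replacement above. This gives a covering of $\hat q$ with in-degree vector $x_F$, so $x_F\in C$.

Conversely, let $x_F\in C$, and take a covering of $\hat q$ with in-degree vector $x_F$. By (2.3), an arc entering $(u,v)$ from outside $K(u,v)$ covers no $\hat q$-positive pair, so we may move its tail to $u$. Distribute the arcs among the edges of $F$, so that each edge $uv$ receives

- one arc entering $(u,v)$, from some $u'\in K(u,v)$, and
- one arc entering $(v,u)$, from some $v'\in K(v,u)$.

Replace $uv$ by the edge $u'v'$. By (2.3) and Lemma 2.2, if the first arc covers the lift of a positive pair, then the arc $u'v'$ covers that pair. The same holds for the second arc and $v'u'$. Hence the new multigraph covers $p$. It has $|F|$ edges, which proves (2.4).

The minimal integer points of $C$ are the integer bases of a polymatroid of rank $r$. Replace every token by $r$ copies, and let $M_q$ be the usual matroid expansion of this polymatroid. A set of copies is spanning in $M_q$ if and only if its vector of multiplicities lies in $C$. Let the $i$th copies of $(u,v)$ and $(v,u)$ form a line.

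Since $\tau(p)\le r$, no multiplicity above $r$ is needed in (2.4). So $\tau(p)$ is the least number of lines whose union contains a base. A base containing exactly $j$ lines meets exactly $r-j$ lines. Therefore $\tau(p)=r-\nu(M_q)$. ∎

## 3. Every Parity Problem Is a Covering Problem

Let $M$ be a paired matroid on $S$ with $m$ lines, rank function $\rho$, and rank $r$. Let $V=S\cup\{h\}$, where $h$ is a new node. Define
$$q(\{s\},\{h,\bar s\})=1\quad(s\in S),\qquad q(X,\{h\})=r-\rho(S-X)\quad(\emptyset\ne X\subseteq S),$$
and let $q$ be zero elsewhere. Put $p_M(X,Y)=\max(q(X,Y),q(Y,X))$.

**Theorem 3.1.** *The function $p_M$ is split, and $\tau(p_M)=r+m-\nu(M)$.*

*Proof.* For two pairs of the second kind, (1.1) is the submodularity of $\rho$. Distinct pairs of the first kind have disjoint tails. For $(\{s\},\{h,\bar s\})$ and $(X,\{h\})$ with $s\in X$, the two sides of (1.1) coincide. So $q$ is crossing bi-supermodular.

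No tail of a $q$-positive pair contains $h$. Hence the hypothesis of (2.1) holds only for two pairs of the form $(\{s\},\{h,\bar s\})$ and $(\{\bar s\},\{h,s\})$, and these satisfy its conclusion. Thus $p_M$ is split.

Let $F$ be a multigraph, and let $Z$ be the set of neighbours of $h$. The pairs of the second kind are covered if and only if $Z$ contains a base. Necessity follows by taking $X=S-Z$, the case $Z=S$ being trivial. Sufficiency holds because every base has at least $r-\rho(S-X)$ elements in $X$. The pairs of the first kind are covered if and only if each line not contained in $Z$ is an edge of $F$.

Writing $\ell(Z)$ for the number of lines contained in $Z$, we obtain
$$\tau(p_M)=\min\{|Z|+m-\ell(Z):\ Z\text{ spanning}\}.$$
Deleting an element of $Z$ does not increase $|Z|-\ell(Z)$. So the minimum is attained at a base, and it equals $r+m-\nu(M)$. ∎

We apply this to the matroids of [7, 10]; see also [12, Chapter 43]. Let $\Gamma$ be a graph with $m$ nodes, and let $1\le c<m$. Take one line for each node of $\Gamma$. Call a union of $c$ lines *excluded* if the corresponding nodes do not form a clique.

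Two excluded sets share at most $2c-2$ elements. Hence there is a sparse paving matroid $M(\Gamma,c)$ in which the excluded sets have rank $2c-1$ and every other set $Z$ has rank $\min(|Z|,2c)$. Its matching number is $c$ if and only if $\Gamma$ has a clique of size $c$.

**Theorem 3.2.** *The functions $p=p_{M(\Gamma,c)}$ are symmetric and crossing bi-supermodular, their values are computable in polynomial time, and $\vec\tau(p)=2(m+c)$. Given $\Gamma$ and $c$, each of the following questions is NP-complete.*

(a) *Is $\tau(p)=\vec\tau(p)/2$?*

(b) *Does $p$ have an undirected covering with degree $2c$ at $h$ and degree $1$ at every other node?*

*Proof.* The first two assertions follow from Claim 2.1 and the explicit rank function.

The $2m$ pairs of the first kind and the pair $(\{h\},S)$ have pairwise disjoint tails, so $\vec\tau(p)\ge 2m+2c$. For the reverse inequality, choose a $2c$-set $B$ that is not a union of lines. Both $B$ and $\{\bar s:s\in B\}$ are bases. Take the arcs $sh$ and $h\bar s$ for $s\in B$, and the arcs $s\bar s$ for $s\in S-B$. These $2m+2c$ arcs cover $p$.

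By Theorem 3.1, $\tau(p)=m+2c-\nu(M(\Gamma,c))\ge m+c$. Equality holds if and only if $\Gamma$ has a clique of size $c$. In that case, the covering obtained from a base consisting of $c$ lines has the degrees in (b). Conversely, a covering with those degrees has $m+c$ edges. So both questions are equivalent to the clique problem. ∎

Thus, unless NP = co-NP, no min–max formula with a polynomially verifiable dual side holds for all symmetric crossing bi-supermodular functions. By part (b), the same is true of the degree-specified theorem [5, Theorem 2.6]: it has no undirected counterpart in this generality.

## 4. Augmenting Node-Connectivity of Graphs

Let $G$ be a simple graph with $n>k$ nodes. Let $H$ be its complement, and put $t=n-k$. A *biclique* is a pair $(X,Y)$ such that $H$ contains all edges between $X$ and $Y$. Its *size* is $|X|+|Y|$.

Call $F\subseteq E(H)$ *feasible* if $H-F$ has no biclique of size $t+1$. This is equivalent to the $k$-connectivity of $G+F$, a reformulation used in [2] for $t=3$.

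The deficiency function $p_G$ equals $\max(0,|X|+|Y|-t)$ on bicliques and zero on other pairs. It is symmetric and crossing bi-supermodular [5, Section 4]. The least size of a feasible set is $\tau(p_G)$. Indeed, the edges of $H$ used by a covering form a feasible set. Conversely, suppose a biclique contains fewer edges of $F$ than its deficiency. Delete one end of each such edge in turn, keeping both sides non-empty. What remains is a biclique of $H-F$ of size at least $t+1$.

We say that $H$ is *nearly bipartite* if its nodes are partitioned into sets $A$ and $B$ so that $B$ is stable and no edge inside $A$ lies on a $4$-cycle. This includes all bipartite graphs and all graphs without $4$-cycles.

**Theorem 4.1.** *If $H$ is nearly bipartite, then $p_G$ is split.*

*Proof.* Let $q$ agree with $p_G$ on those pairs with $X\subseteq A$ for which $Y\subseteq B$ or $|X|=1$, and let $q$ be zero elsewhere. For two such pairs with intersecting tails and intersecting heads, both pairs on the right of (1.1) are of the same form. So $q$ is crossing bi-supermodular.

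A biclique with no edge inside $A$ has one side in $A$ and the other in $B$. A biclique with an edge inside $A$ is a star centred in $A$. Hence $p_G(X,Y)=\max(q(X,Y),q(Y,X))$.

Under the hypothesis of (2.1), both heads meet $A$. Both tails are then singletons, and the conclusion of (2.1) follows. ∎

For these graphs, Theorem 2.3 turns augmentation into matroid parity. We now show that substantial parity problems do occur.

Let $M$ be a matroid on $S$ with rank function $\rho$. Consider a bipartite graph with classes $A\supseteq S$ and $B$, in which each element of $S$ has degree at most $t-1$. For an edge set $F$, let $S(F)$ be the set of elements of $S$ incident with $F$. We say that the graph *represents* $M$, with parameter $t$ and *cost* $Q$, if

(R1) every feasible $F$ satisfies $|F|\ge Q+|S(F)|-\rho(S(F))$, and

(R2) every base of $M$ equals $S(F)$ for some feasible $F$ with $|F|=Q$.

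For a common value of $t$, a disjoint union of representations represents the direct sum, and the costs add.

**Lemma 4.2.** *Suppose a paired matroid $M$ with $m$ lines is represented with parameter $t\ge3$ and cost $Q$. Add each line as an edge, and attach pendant nodes to the elements of $S$ until each has degree $t$. The resulting graph $H$ is nearly bipartite, and its smallest feasible set has $Q+m-\nu(M)$ edges.*

*Proof.* Put the new pendant nodes in $B$. A $4$-cycle through a line would need an edge inside $B$, so $H$ is nearly bipartite. No new edge lies on a $4$-cycle. Hence the only new bicliques of size $t+1$ are the full stars at the elements of $S$.

It follows that $F$ is feasible in $H$ if and only if it meets every element of $S$ and its old edges form a feasible set $F_0$ of the representation.

Let $F$ be feasible, and let $Z=S(F_0)$ contain $j$ lines. Each of the other $m-j$ lines needs its own new edge. A maximal independent subset of $Z$ omits $|Z|-\rho(Z)$ elements, so $j\le\nu(M)+|Z|-\rho(Z)$. With (R1) this gives $|F|\ge Q+m-\nu(M)$.

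For equality, apply (R2) to a base containing $\nu(M)$ lines, and add the remaining lines as edges. ∎

**Lemma 4.3.** *Let $\Gamma=(U,S)$ be a loopless graph, and let $t\ge |U|+|S|$. The cographic matroid of $\Gamma$ has a representation with parameter $t$ and with cost equal to its rank.*

*Proof.* Let $A=S$. Let $B$ consist of $U$ and enough new nodes to make $|B|=t+1$. Join each $s\in S$ to all nodes of $B$ except its two ends in $\Gamma$. Then $s$ has degree $t-1$. Let $Q$ be the rank of the cographic matroid.

If $X$ is the edge set of a cycle of $\Gamma$, then $X$ and the nodes of $B$ off that cycle form a biclique of size $t+1$. So for feasible $F$, the set $S-S(F)$ is a forest. Thus $\rho(S(F))=Q$, and (R1) reduces to the obvious inequality $|F|\ge|S(F)|$.

For (R2), let $\Phi$ be a maximal forest. Let $F$ match the elements of $S-\Phi$ to distinct nodes of $B-U$. A non-empty set $X\subseteq S$ has at least $|X\cap\Phi|+1$ end nodes in $\Gamma$, and it has $|X-\Phi|$ neighbours in $F$. After $F$ is deleted, the members of $X$ therefore have at most $t-|X|$ common neighbours. So $F$ is feasible. ∎

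The *Vámos matroid* has rank four on the union of four disjoint two-element sets $A_1,A_2,B_1,B_2$. Its only dependent four-element sets are $B_1\cup B_2$ and the four sets $A_i\cup B_j$. It is not linear over any field [11].

**Lemma 4.4.** *For every $t\ge3$, the Vámos matroid has a representation with parameter $t$ and cost $8$.*

*Proof.* Write $A_i=\{a_{i1},a_{i2}\}$ and $B_i=\{b_{i1},b_{i2}\}$. Put these eight elements and two nodes $u_1,u_2$ in $A$. Put nodes $v_1,v_2$ and four nodes $c_{ij}$ in $B$. Take the edges
$$u_iv_j,\qquad u_ic_{ij},\qquad a_{ij}c_{ij},\qquad b_{ij}v_i\qquad(i,j\in\{1,2\}).$$
The four edges $u_iv_j$ form the *square*. Add $t-3$ further common neighbours of $u_1$ and $u_2$. Then attach pendant nodes so that each $c_{ij}$ has degree $t$ and each $v_i$ has degree $t+1$.

Only $u_1$ and $u_2$ have degree above one in $A$, and each has degree $t+1$. So $F$ is feasible if and only if it has

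- at least two edges at each $u_i$ and at each $v_i$,
- at least one edge at each $c_{ij}$, and
- an edge from $u_1$ or $u_2$ to one of their common neighbours.

Let $F$ be feasible and $Z=S(F)$. Counting at $B$ gives $|F|\ge8$, and counting at $A$ gives $|F|\ge|Z|+4$. These bounds imply (R1), except when $Z$ is a dependent four-element set and $|F|=8$.

In that case both counts are tight. Then no edge of $F$ meets the added nodes. Moreover, $u_i$ has $|Z\cap A_i|$ edges of $F$ in the square, and $v_j$ has $2-|Z\cap B_j|$. If $Z=A_i\cup B_j$, then $u_i$ has two such edges while $v_j$ has none, which is impossible. If $Z=B_1\cup B_2$, the third feasibility condition fails. This proves (R1).

For (R2), let $Z$ be a base. We need a non-empty subgraph of the square with degree $|Z\cap A_i|$ at $u_i$ and degree $2-|Z\cap B_j|$ at $v_j$. The two degree sums are equal, and they are positive because $Z\ne B_1\cup B_2$. Such a subgraph exists unless the degrees on each side are $2$ and $0$, which would mean $Z=A_i\cup B_j$. Add to it the edge at each element of $Z$, and the edge $u_ic_{ij}$ for each $a_{ij}\notin Z$. The result is feasible and has eight edges. ∎

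**Theorem 4.5.** *The parity problem for direct sums of a cographic matroid and any number of Vámos matroids, with arbitrary lines, reduces in polynomial time to undirected node-connectivity augmentation. So does the parity problem for graphic matroids. In both cases the complement of the input graph is nearly bipartite.*

*Proof.* A loop of $\Gamma$ is a coloop of the cographic matroid. It is represented with cost $1$ by a star with $t$ leaves, one of which is the element. Now choose a common value of $t$, and apply Lemmas 4.2–4.4. Take $G$ to be the complement of $H$, with $k=n-t$.

For the graphic case, let $M$ have rank $r$ and $m$ lines. If a base contains exactly $j$ lines, its complement contains exactly $m-r+j$. Hence $\nu(M^*)=m-r+\nu(M)$. ∎

The graphic instance is easy to describe directly. Let $\Gamma=(U,S)$ be loopless, with its edges grouped into lines. Take a clique on $U$ together with $|S|+1$ new nodes. Join two elements of $S$ unless they form a line, and join each $s\in S$ to its two ends. Making this graph $(|S|+1)$-connected requires exactly $|S|-\nu$ new edges, where $\nu$ is the largest number of lines in a forest of $\Gamma$.

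Lovász's algorithm [10] solves the parity problem for linear matroids. By Lemma 4.4, the parity problems contained in the graph problem are not all of this kind.

## 5. Algorithmic Aspects

Suppose a split function is given by a half $q$, through oracles for the following three tasks.

(O1) Evaluate $q$ on a given pair.

(O2) Given non-negative rational arc weights $z$, find a pair with $z(X,Y)<q(X,Y)$ together with its value, or report that there is none.

(O3) Given $u,u',v$, decide whether some $q$-positive pair has $u,u'$ in its tail and $v$ in its head.

**Theorem 5.1.** *Fix $\varepsilon>0$. For a split function $p$ given by (O1)–(O3), a covering with at most $(1+\varepsilon)\tau(p)$ edges can be found in time polynomial in $|V|$ and the largest value of $p$.*

*Proof.* We use the notation of Theorem 2.3. The sets $K(u,v)$ are found with (O3).

Given weights on the arcs from $V$ to $T$, assign to each arc $xv$ the total weight from $x$ to the tokens $(u,v)$ with $x\in K(u,v)$. By (2.3), applying (O2) to these weights solves the separation problem for fractional coverings of $\hat q$. So the ellipsoid method optimizes over these coverings. In particular it computes $r$, which is at most $|V|^2\max p$.

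A subset of $M_q$ with multiplicity vector $y$ has rank
$$r-\min_{x\in C}\sum_{a\in T}\max(0,x(a)-y(a)).$$
The minimum is attained at an integer point. The in-degree vectors of fractional coverings lie in $C$ and include all its integer points. Hence one linear program computes the rank.

Lee, Sviridenko and Vondrák [9] showed that, for fixed $\varepsilon$, an independent union of at least $(1-\varepsilon)\nu$ lines can be found in polynomial time in any paired matroid given by an independence oracle. Extend such a set to a base of $M_q$. The lines meeting this base give a multigraph $F$ with $x_F\in C$ and
$$|F|\le r-(1-\varepsilon)\nu=\tau(p)+\varepsilon\nu\le(1+\varepsilon)\tau(p).$$
The last step uses $\nu\le r/2\le\tau(p)$.

It remains to find an integral covering of $\hat q$ with in-degree vector $x_F$. Choose its arcs one at a time, each time checking by linear programming that a fractional completion exists. The residual function remains crossing bi-supermodular [5, Section 2]. By Theorem 1.1, a fractional completion therefore implies an integral one, so the process never gets stuck. Finally, move the ends of the edges as in the proof of (2.4). ∎

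**Corollary 5.2.** *Node-connectivity augmentation, with $k$ part of the input, has a polynomial-time approximation scheme for graphs whose complement is nearly bipartite with a given partition.*

*Proof.* Use the half from Theorem 4.1. Pairs with $|X|=1$ are handled directly. For the others, (O2) and (O3) reduce to maximizing $|X|+|Y|-z(X,Y)$ over bicliques with $X\subseteq A$ and $Y\subseteq B$ that contain prescribed nodes. This is a minimum cut problem, with infinite capacities on the non-edges of $H$ between $A$ and $B$. ∎

The approximation in Theorem 5.1 cannot be replaced by exact optimization, even if the algorithm may guess which questions to ask.

**Theorem 5.3.** *For every $m\ge2$ there is a split function $p$ on $2m+1$ nodes, with values at most $m$, such that fewer than $\binom{m}{\lfloor m/2\rfloor}$ answers of (O1)–(O3) never certify the value of $\tau(p)$.*

*Proof.* Let $c=\lfloor m/2\rfloor$. Let $M_0$ be the sparse paving matroid of rank $2c$ in which all unions of $c$ lines are excluded. For each such union $K$, let $M_K$ be the matroid in which all of them except $K$ are excluded. Let $q_0$ and $q_K$ be the halves defined in Section 3. By Theorem 3.1,
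$$\tau(p_{M_0})>m+c=\tau(p_{M_K}).$$

We have $q_K\le q_0$, and the two functions differ only on the pair $(S-K,\{h\})$. So an answer of (O1) or (O2) that is correct for $q_0$ is correct for all but at most one $q_K$. The answers of (O3) are the same for all these functions, because $(S,\{h\})$ is positive for each of them.

Hence any set of fewer than $\binom mc$ answers for $q_0$ is also valid for some $q_K$, whose optimum is smaller. ∎

Two questions remain open. One is the question of [5] for graphs. The other is whether Theorem 5.1 extends to all symmetric crossing bi-supermodular functions.
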